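\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bit}{bit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}[1]{\langle #1\rangle}

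\title{Sharp Approximation by Deep Neural Networks\\ for Every Covariate Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how large a ReLU network must be to approximate $\beta$-H\"older functions in $L^p(\mu)$, for every probability measure $\mu$ on $[0,1]^D$ and every $p\in[1,\infty]$. Consider networks with $L$ layers and $W$ parameters in $[-1,1]$, where $L$ and $W/L$ exceed a constant and $L\log(W/L)\gtrsim\log(1/\eps)$. We prove that the threshold for accuracy $\eps$ is
\[
WL\log(W/L)\asymp\sum_{j\ge0:\ 2^j\eps^{1/\beta}\le1}\mN_{p\beta}(\mu,2^j\eps^{1/\beta}),
\]
where $\mN_q(\mu,r)$ is the number of points needed to quantize $\mu$ with $L^q$ error $r$. The constants do not depend on $\mu$. On a set of Minkowski dimension below $d$, we obtain the uniform rate $(WL\log(W/L))^{-\beta/d}$ with constants polynomial in $D$. This improves the rate $W^{-\beta/d}$ of Nakada and Imaizumi and removes the logarithmic loss in the bound of Nagler and Langer. For $p<\infty$ the exact exponent is given by the quantization dimension, which can be half of both the Minkowski and the entropic dimension. As a consequence, least squares over these networks has generalization error $O(n^{-2\beta/(2\beta+d)})$, with no logarithmic factor.
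\end{abstract}

\section{Introduction}

\textit{Deep neural networks} (DNNs) predict well from data of very large nominal dimension. Nonparametric regression is a common setting in which to ask why. One observes independent pairs $(X_i,Y_i)\in[0,1]^D\times\R$ with
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,
\end{equation}
where $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$ and $f_0$ has smoothness $\beta$. An estimator $\hat f$ is judged by its generalization error $\|\hat f-f_0\|_{L^2(\mu)}^2$. For the worst $\mu$ this error cannot decay faster than $n^{-2\beta/(2\beta+D)}$ \citep{stone}, which is \textit{the curse of dimensionality}.

\textit{Intrinsic low dimensionality} of the covariates offers a way out. \citet{nakada} proved that if $\supp(\mu)$ has Minkowski dimension below $d$, then DNNs of constant depth with $W$ parameters approximate $f_0$ on $\supp(\mu)$ at the rate $W^{-\beta/d}$. Their theorem has since been sharpened in two directions. \citet{naglerlanger} exploited depth and obtained a faster rate, which falls short of the optimal rate on a $d$-dimensional cube \citep{nagler} by a logarithmic factor. \citet{cb1,cb2} replaced the Minkowski dimension by a smaller entropic dimension when the error is measured in $L^p(\mu)$. These results give a network size that suffices for a class of distributions. They leave open what size a given distribution requires.

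In this study, we answer that question with matching upper and lower bounds for each $\mu$. The network enters through the product $W\Lambda$, where $L$ is the depth and $\Lambda=L\log(W/L)$. The distribution enters through a sum of its quantization numbers over dyadic scales. Table \ref{tab:rates} lists the rates that follow.

\begin{table}[htbp]
\centering\small
\begin{tabular}{ll|cc}
\toprule
 & Dimension $d$ & Approximation & Generalization\\
\midrule
\citet{nakada} & Minkowski & $W^{-\beta/d}$ & $n^{-2\beta/(2\beta+d)}\log^2n$\\
\citet{cb1,cb2} & entropic & $\tilde O(W^{-\beta/d})$ & $n^{-2\beta/(2\beta+d)}\log^5n$\\
\citet{naglerlanger} & Minkowski & $(W\Lambda/\log W)^{-\beta/d}$ & $(n/\log n)^{-2\beta/(2\beta+d)}$\\
\citet{nagler} & $d=D$ & $(W\Lambda)^{-\beta/D}$ & $n^{-2\beta/(2\beta+D)}$\\
\textbf{This study} & quantization & $(W\Lambda)^{-\beta/d}$ & $n^{-2\beta/(2\beta+d)}$\\
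\bottomrule
\end{tabular}
\caption{Error rates with $W$ parameters, $L$ layers and $n$ observations, where $\Lambda=L\log(W/L)$. The quantization dimension is at most the entropic dimension, which is at most the Minkowski dimension. For uniform approximation it equals the Minkowski dimension.}\label{tab:rates}
\end{table}

The technical difficulty is that the network must store the geometry of $\mu$ as well as the function. Listing the hypercubes that cover $\supp(\mu)$, each with its address and Taylor coefficients, costs a logarithmic number of bits per hypercube. We instead write the geometry and the function together as a program that walks through a dyadic tree, at a constant number of bits per node. We then show that a network with bounded parameters can retrieve the relevant part of this program and execute it exactly.

The contributions are the following.
\begin{enumerate}
\item We characterize the size of DNNs needed for approximation in $L^p(\mu)$, for every $\mu$ and $p$ (Theorem \ref{thm:main}).
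\item We construct DNNs whose error stays below an arbitrary prescribed profile at every point, with constants polynomial in $D$ (Theorem \ref{thm:point}).
\item We derive sharp approximation rates under the Minkowski and quantization dimensions (Corollary \ref{cor:rate}), and a generalization bound without logarithmic factors (Theorem \ref{thm:gen}).
\end{enumerate}

Section \ref{sec:dim} introduces the complexity of a distribution. Sections \ref{sec:approx} and \ref{sec:gen} state the approximation and generalization results. Section \ref{sec:compare} discusses earlier work, and Section \ref{sec:conclusion} concludes. Full proofs are in the appendix.

\subsection{Basic Notation}

We write $\|\cdot\|$ for the maximum norm, $\ball(x,r)$ for its closed balls, and $\dist(x,S)$ for the distance to a set. $\mN(E,r)$ is the least number of balls of radius $r$ that cover $E$, with $\mN(\emptyset,r)=0$. If $E\subset[0,1]^D$, the centers can be taken in $[0,1]^D$. The cardinality of $S$ is $\#S$. The symbol $\log$ denotes the logarithm to base $2$, and $\tilde O$ hides logarithmic factors. Throughout, $\mu$ is a Borel probability measure on $[0,1]^D$.

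\section{Intrinsic Complexity of Covariates}\label{sec:dim}

\subsection{Motivation}

A dimension of the support omits two kinds of information. First, it ignores mass: a region that $\mu$ rarely visits needs only a coarse approximation when the error is averaged. Second, it ignores how complexity is spread over scales. A curve and a finite grid can have the same covering number at scale $r$. The values of a smooth function along the curve are strongly linked, while each point of the grid carries many free bits. The next definition records both kinds of information.

\subsection{Notion of Intrinsic Complexity}

\begin{definition}[Quantization Numbers]
For $q\in(0,\infty]$ and $r>0$, let
\[
\mN_q(\mu,r):=\min\bigl\{\#S \bigm| \emptyset\ne S\subset[0,1]^D,\ \|\dist(\cdot,S)\|_{L^q(\mu)}\le r\bigr\}.
\]
The \textit{multiscale complexity} at scale $r\in(0,1]$ and the (upper) \textit{quantization dimension} are
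\[
\mK_q(\mu,r):=\sum_{j=0}^{\lfloor\log(1/r)\rfloor}\mN_q(\mu,2^jr),\qquad
\dim_q\mu:=\limsup_{r\downarrow0}\frac{\log\mN_q(\mu,r)}{\log(1/r)}.
\]
\end{definition}

The quantization dimension is classical \citep{graf,knz}. If $\mN_q(\mu,r)\le c_\mu r^{-d}$ on $(0,1]$ with $d>0$, the sum is geometric and
\begin{equation}\label{eq:geom}
\mK_q(\mu,r)\le c_\mu r^{-d}/(1-2^{-d}).
\end{equation}
Such a constant $c_\mu$ exists whenever $d>\dim_q\mu$.

\medskip
\noindent\textbf{Relationship to Other Dimensions:}
We have $\mN_q(\mu,r)\le\mN_\infty(\mu,r)=\mN(\supp(\mu),r)$, so $\dim_\infty\mu$ is the upper Minkowski dimension of the support. For finite $q$, $\dim_q\mu$ is at most the $q$-entropic dimension of \citet{cb1}. There are measures whose entropic and Minkowski dimensions equal $D$ while $\dim_q\mu\le D/2$ (Lemma \ref{lem:dims}).

\section{Approximation Results}\label{sec:approx}

\subsection{Preparation}

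We use the network class of \citet{nakada}. Let $\rho(t)=\max\{t,0\}$ act coordinatewise.

\begin{definition}[Deep Neural Networks]
A network of depth $L'$ consists of affine maps $T_l(x)=A_lx+b_l$ from $\R^{p_{l-1}}$ to $\R^{p_l}$, $l=1,\dots,L'$. It realizes the function $T_{L'}\circ\rho\circ\dots\circ\rho\circ T_1$. Its width is $\max_{0\le l\le L'}p_l$, and its parameters are the entries of the $A_l$ and $b_l$. The class $\mF(W,L,B)$ consists of the functions $[0,1]^D\to\R$ realized with depth at most $L$ and at most $W$ nonzero parameters, each of absolute value at most $B\in[1,\infty]$.
\end{definition}

\begin{definition}[H\"older Ball]
Let $\beta,M>0$ and $k:=\lceil\beta\rceil-1$. The ball $\mH$ consists of all $f\in C^k([0,1]^D)$ such that $|\partial^\alpha f|\le M$ for $|\alpha|\le k$, and $|\partial^\alpha f(x)-\partial^\alpha f(x')|\le M\|x-x'\|^{\beta-k}$ for $|\alpha|=k$.
\end{definition}

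We study the approximation error
\[
\mE_p(W,L,B):=\sup_{f\in\mH}\ \inf_{g\in\mF(W,L,B)}\|g-f\|_{L^p(\mu)}.
\]
For positive integers with $W\ge2L$, put $\Lambda:=L\log(W/L)$. Since $\log W\le(1+\log L)\log(W/L)$ and $1+\log L\le2\sqrt L$, we have
\begin{equation}\label{eq:Lambda}
L\le\Lambda\le W,\qquad \log(W\Lambda)\le2\log W\le4\Lambda/\sqrt L.
\end{equation}

\subsection{Approximation with an Arbitrary Distribution}

\begin{theorem}[Size of Approximating Networks]\label{thm:main}
Let $p\in[1,\infty]$. There is a constant $C=C(\beta,M,D,p)$ such that the following holds for every $\mu$, every $\eps\in(0,1/2]$ and all $W\ge2L$. Write $\mK=\mK_{p\beta}(\mu,\eps^{1/\beta})$.
\begin{enumerate}
\item[(i)] Suppose $L\ge C$, $W\ge CL$ and $\Lambda\ge C\log(1/\eps)$. If $W\Lambda\ge C\mK$, then $\mE_p(W,L,1)\le\eps$. Networks of width at most $\sqrt{W/L}$ suffice.
\item[(ii)] If $1\le B<\infty$ and $\mE_p(W,L,B)\le\eps$, then $W\bigl(\Lambda+L\log B+\log(1/\eps)\bigr)\ge\mK/C$.
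\item[(iii)] If $\mE_p(W,L,\infty)\le\eps$, then $\min\{W^2,WL\log W\}\ge\mN_{p\beta}(\mu,C\eps^{1/\beta})/C$.
\end{enumerate}
\end{theorem}

Under the three side conditions in (i), and for $B$ at most a fixed power of $W/L$, the left side of (ii) is $O(W\Lambda)$. Thus $W\Lambda\gtrsim\mK$ is necessary and sufficient for accuracy $\eps$. No regularity of $\mu$ is assumed. By \eqref{eq:Lambda}, the condition $\Lambda\ge C\log(1/\eps)$ holds for every accuracy polynomial in $1/W$ once $L$ exceeds a constant. It therefore disappears from the following rates.

\begin{corollary}[Approximation Rate]\label{cor:rate}
Let $p\in[1,\infty]$ and $d>0$.
\begin{enumerate}
\item[(a)] There is $C=C(\beta,M,D,p,d)\ge2$ with the following property. If $\mN_{p\beta}(\mu,r)\le c_\mu r^{-d}$ on $(0,1]$, then for all $L\ge C$ and $W\ge CL$,
\[
\mE_p(W,L,1)\le C\Bigl(\frac{c_\mu}{WL\log(W/L)}\Bigr)^{\beta/d},
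\]
with networks of width at most $\sqrt{W/L}$. For $p=\infty$ one can take $C\le cD^c$, where $c=c(\beta,M,d)$.
\item[(b)] Suppose $\inf_{0<r\le1}r^d\mN_{p\beta}(\mu,r)>0$, and let $a\ge0$. There is $c'>0$ such that $\mE_p(W,L,(W/L)^a)\ge c'(WL\log(W/L))^{-\beta/d}$ for all $W\ge2L$.
\item[(c)] Let $W^*(\eps)$ be the least $W\ge1$ such that $\mE_p(W,L,\infty)\le\eps$ for some $L$. For every $\mu$,
\[
\limsup_{\eps\downarrow0}\frac{\log W^*(\eps)}{\log(1/\eps)}=\frac{\dim_{p\beta}\mu}{2\beta}.
\]
\end{enumerate}
\end{corollary}

Part (a) with $p=\infty$ applies under the hypothesis of \citet{nakada}. Their rate $W^{-\beta/d}$ becomes $(W\log W)^{-\beta/d}$ at constant depth and $W^{-2\beta/d}$ at depth proportional to $W$. Their parameters grow polynomially in $1/\eps$, while ours lie in $[-1,1]$. The minimal depth is polynomial in $D$ here and linear in $D$ there. For fully connected networks of width $N$ and depth $L$, taking $W=N^2L$ gives the rate $(N^2L^2\log N)^{-\beta/d}$.

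All the upper bounds come from one pointwise statement. A function $h:[0,1]^D\to(0,1]$ prescribes a resolution at each point. We define its cost by
\[
\mT(h):=1+\sum_{j\ge1}\mN\bigl(\{x\mid h(x)\le2^{-j}\},\,2^{-j}/D\bigr).
\]

\begin{theorem}[Approximation with Variable Resolution]\label{thm:point}
There are $c=c(\beta,M)$ and $C_0\in[2,cD^c]$ with the following property. Let $r\in(0,1]$, let $h:[0,1]^D\to[r,1]$ be any function, and suppose
\[
L\ge C_0,\qquad W\ge C_0L,\qquad\Lambda\ge C_0\log(1/r),\qquad W\Lambda\ge C_0\mT(h).
\]
Then for every $f\in\mH$ there is $g\in\mF(W,L,1)$, of width at most $\sqrt{W/L}$, such that
\[
|g(x)-f(x)|\le C_0h(x)^\beta\qquad\text{for all }x\in[0,1]^D.
\]
\end{theorem}

\noindent\textbf{Proof Outline of Theorems \ref{thm:main} and \ref{thm:point}:}
The function $h$ determines a tree of about $\mT(h)$ dyadic cubes. We approximate $f$ by a sum over this tree of rescaled polynomials with bounded integer coefficients. We cover the tree by $O(W)$ subtrees of $O(\Lambda)$ nodes, so that every path from the root lies in one of them. A depth-first tour of a subtree is a word of length $O(\Lambda)$ over a finite alphabet, and we store it in one real number. Given $x$, the network selects the right word and executes it. Each move of the tour acts linearly on the local monomials of $x$, so no approximate multiplication is needed. The network executes about $\log(W/L)$ moves per layer. This proves Theorem \ref{thm:point}.

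For Theorem \ref{thm:main}(i), we merge optimal quantizers of all scales into one function $h$ with $\|h\|_{L^{p\beta}(\mu)}\lesssim\eps^{1/\beta}$ and $\mT(h)\lesssim\mK$. For (ii) and (iii), we construct about $\mN_{p\beta}(\mu,r)$ disjointly supported smooth functions adapted to $\mu$. Adding such families over all scales gives $2^{c\mK}$ separated elements of $\mH$. We then compare with the entropy and the VC dimension of DNNs.

\section{Generalization Results}\label{sec:gen}

In the model \eqref{eq:model}, let $\tilde f$ minimize $\sum_i(Y_i-g(X_i))^2$ over $g\in\mF(W,L,1)$, and let $\hat f:=\max\{-M,\min\{M,\tilde f\}\}$. This is the clipped least squares estimator of \citet{nakada}, with $B=1$.

\begin{theorem}[Generalization with Quantization Dimension]\label{thm:gen}
Suppose $f_0\in\mH$ and $\mN_{2\beta}(\mu,r)\le c_\mu r^{-d}$ on $(0,1]$, where $d>0$. Let $C$ be the constant of Corollary \ref{cor:rate}(a) for $p=2$, let $a\ge1$, and put $n_*:=n^{d/(2\beta+d)}$. If $L\ge C$, $W\ge CL$ and $n_*\le W\Lambda\le an_*$, then
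\[
\|\hat f-f_0\|_{L^2(\mu)}^2\le C'n^{-2\beta/(2\beta+d)}
\]
with probability at least $1-2e^{-n_*}$, where $C'=C'(\beta,M,D,d,c_\mu,\sigma,a)$.
\end{theorem}

The hypothesis holds whenever $d$ exceeds the Minkowski or the $2\beta$-entropic dimension. For an integer $d\le D$, it also holds for the uniform distribution on a $d$-dimensional face of the cube, where the rate is minimax optimal \citep{stone}.

\medskip
\noindent\textbf{Proof Outline of Theorem \ref{thm:gen}:}
The squared bias is $O((W\Lambda)^{-2\beta/d})$ by Corollary \ref{cor:rate}. The entropy of $\mF(W,L,1)$ at scale $1/n$ is $O(W\Lambda)$, so the stochastic error is $O(W\Lambda/n)$. Both depend on the network only through $W\Lambda$, and balancing them loses no logarithm.

\section{Comparison with Related Studies}\label{sec:compare}

\subsection{Rates for DNNs}

On the full cube, \citet{yarotsky} showed that depth doubles the approximation exponent. The sharp rate $(N^2L^2\log N)^{-\beta/D}$ is due to \citet{shen} for $\beta\le1$. With bounded parameters it is due to \citet{ou} for $\beta=D=1$, and to \citet{nagler} for all $\beta$ and $D$. The last two studies also remove the logarithms from the regression rate. The construction of \citet{nagler} uses finite differences along a full grid. Corollary \ref{cor:rate} recovers that rate when $\mu$ is the Lebesgue measure.

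For low-dimensional covariates, \citet{sh} and \citet{chen} treat manifolds, and \citet{jiao} and \citet{zhang} allow approximate low dimensionality. The closest result is that of \citet{naglerlanger}. They assume $\mN(E,\eps^{1/\beta})\lesssim\eps^{-d/\beta}$ at a single scale and reach accuracy $\eps$ on $E$ with $W\Lambda\asymp\eps^{-d/\beta}\log(1/\eps)$, in our notation. Their Propositions 3.2 and 3.3 state that the logarithm is needed uniformly over all sets of Minkowski dimension $d$. This does not conflict with Corollary \ref{cor:rate}, because that family of sets has no common constant $c_\mu$.

Theorem \ref{thm:main} shows when the logarithm is present. A bound at one scale gives $\mK\lesssim\eps^{-d/\beta}\log(1/\eps)$, which recovers their rate. For $d<D$, a regular grid of about $\eps^{-d/\beta}$ points attains this order. If the covering bound holds at all scales, as it does for any fixed set of dimension below $d$, the logarithm is absent. One network class then serves all sets with the same $c_\mu$.

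For $p<\infty$, \citet{cb1,cb2} obtained upper bounds through the entropic dimension. Corollary \ref{cor:rate} and Lemma \ref{lem:dims} show that this dimension can overstate the required size by a power of $1/\eps$. Outside the theory of DNNs, \citet{kn} studied the exponents of Kolmogorov widths of Sobolev balls under general measures.

\subsection{Origins of the Techniques}

Storing many bits in one parameter goes back to \citet{bmm}, and encoding words with gaps between the digits to \citet{siegelmann}. Selecting a block of data and then decoding it is the scheme of \citet{vardi} and \citet{naglerlanger}. Quantized Taylor increments are due to \citet{kt}, tree encodings appear in \citet{cohen}, and \citet{siegel} uses multiscale piecewise polynomials for DNNs. Ordering cubes by interleaved digits (the Morton order) and cutting a tree into small pieces are standard in data structures.

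We also use the sawtooth functions of \citet{telgarsky} and the exchange of parameter size for depth from \citet{osb}. Lemma \ref{lem:step} is a variant of interpolation results in \citet{shen} and \citet{osb}. Taking a median to handle cell boundaries is due to \citet{lu}, and \citet{nagler} does so with $O(D)$ copies. The integral $\int h^{-D}$ in Lemma \ref{lem:mesh} is borrowed from mesh generation \citep{ruppert}, and the radius function in Lemma \ref{lem:bump} is modeled on that of \citet{mettu}. The new parts are the exact execution of tree tours at optimal network size and the identification of $\mK_{p\beta}$ as the cost of a distribution.

\section{Conclusion}\label{sec:conclusion}

The size of DNNs needed to approximate smooth functions under $\mu$ is governed by the multiscale complexity $\mK_{p\beta}$. Three limitations remain. The characterization does not cover accuracies with $\log(1/\eps)\gg\Lambda$. For unbounded parameters, Theorem \ref{thm:main}(iii) matches the rate of Corollary \ref{cor:rate} when $L\le W^{1-\delta}$ for a fixed $\delta>0$ or when $L\asymp W$, but a logarithmic gap remains in between. Finally, we prove polynomial dependence on $D$ only for Theorem \ref{thm:point} and the uniform rate.

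\appendix

\section{Supportive Discussion}

\subsection{Other Notions of Dimensionality}

For $q<\infty$, let $m_q(r)$ be the least number of balls of radius $r$ whose union has $\mu$-measure at least $1-r^q$. The $q$-entropic dimension is $\bar d_q(\mu):=\limsup_{r\downarrow0}\log m_q(r)/\log(1/r)$.

\begin{lemma}\label{lem:dims}
For $0<q<\infty$ we have $\dim_q\mu\le\bar d_q(\mu)\le\dim_\infty\mu$. There is a measure with $\bar d_q(\mu)=D$ and $\mN_q(\mu,r)\le2^Dr^{-D/2}$ on $(0,1]$.
\end{lemma}

\begin{proof}
The centers $S$ of the $m_q(r)$ balls satisfy $\int\dist(x,S)^q\,d\mu\le2r^q$. Hence $\mN_q(\mu,2^{1/q}r)\le m_q(r)\le\mN_\infty(\mu,r)$, which gives the inequalities.

Let $U_j$ be uniform on $\Gamma_j:=2^{-j}\Z^D\cap[0,1)^D$, and let $\mu:=(2^q-1)\sum_{j\ge1}2^{-jq}U_j$. The mass outside $\Gamma_j$ is at most $2^{-jq}$, and $\dist(\cdot,\Gamma_j)\le2^{-j}$. Thus $\mN_q(\mu,4^{-j})\le2^{jD}$, which gives the bound on $\mN_q$. Next fix $a\ge3$ with $(2^q-1)a^q\ge2$, and put $r=2^{-j}/a$. A set of measure at least $1-r^q$ contains half of $\Gamma_j$, and a ball of radius $r$ contains at most one point of $\Gamma_j$. So $m_q(r)\ge2^{jD-1}$ and $\bar d_q(\mu)=D$.
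\end{proof}

\subsection{From Quantizers to a Resolution Function}

\begin{lemma}\label{lem:mesh}
Let $q\in(0,\infty]$ and $\theta\in(0,1]$. There is $C=C(D,q,\theta)$ such that for all $\mu$ and $r\in(0,1]$, some continuous $h:[0,1]^D\to[r^2/C,1]$ satisfies
\[
\|h\|_{L^q(\mu)}\le\theta r,\qquad\mT(h)\le C\mK_q(\mu,r).
\]
Moreover, $\mK_q(\mu,r/2)\le C'\mK_q(\mu,r)$ with $C'=C'(D,q)$.
\end{lemma}

\begin{proof}
Let $J=\lfloor\log(1/r)\rfloor$, and let $S_j$ attain $\mN_q(\mu,2^{J-j}r)$ for $1\le j\le J$. Put $h_0=1$ and
\[
h_j(x):=\min\Bigl\{h_{j-1}(x),\ \min_{s\in S_j}\bigl(\tfrac14h_{j-1}(s)+\|x-s\|\bigr)\Bigr\}.
\]
Each $h_j$ is $1$-Lipschitz with values in $[4^{-j},1]$. Also $h_j\le\frac14h_{j-1}+\frac54\dist(\cdot,S_j)$, so
\[
h_J\le4^{-J}+\frac54\sum_{j=1}^J4^{j-J}\dist(\cdot,S_j).
\]
Here $4^{-J}\le2r$, and the $j$th summand has $L^q(\mu)$ norm at most $2^{j-J}r$. Since $\|\cdot\|_{L^q(\mu)}^{\min\{q,1\}}$ is subadditive, $\|h_J\|_{L^q(\mu)}\le C_qr$ for some $C_q\ge1$.

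If $h_j(x)<h_{j-1}(x)$, there is $s\in S_j$ such that, with $a=h_{j-1}(s)$, we have $h_j(x)=a/4+\|x-s\|$ and $h_{j-1}(x)\le a+\|x-s\|$. The integral
\[
I_D:=\int_{\R^D}\bigl((a/4+\|v\|)^{-D}-(a+\|v\|)^{-D}\bigr)\,dv
\]
is finite, because the integrand is $O(\|v\|^{-D-1})$ at infinity. By scaling it does not depend on $a$. Therefore $\int_{[0,1]^D}(h_j^{-D}-h_{j-1}^{-D})\,dx\le I_D\#S_j$, and $\int_{[0,1]^D}h_J^{-D}\,dx\le1+I_D\mK_q(\mu,r)$.

Set $h:=\theta h_J/C_q$. A maximal $2^{-j}/D$-separated subset of $\{h\le2^{-j}\}$ gives a cover at radius $2^{-j}/D$. The balls of radius $2^{-j}/(2D)$ around its points have disjoint interiors. Their intersections with $[0,1]^D$ have volume at least $(2^{-j}/(2D))^D$ and lie in $\{h\le2^{1-j}\}$. Hence
\[
\mT(h)\le1+(2D)^D\sum_{j\ge1}2^{jD}\operatorname{vol}\{h\le2^{1-j}\}\le1+2(4D)^D\int_{[0,1]^D}h^{-D}\,dx\le C\mK_q(\mu,r).
\]

For the last claim take $\theta=1/4$. Let $S$ consist of one point of the cube and the centers of the covers in the definition of $\mT(h)$. If $j\ge0$ is the largest integer with $h(x)\le2^{-j}$, then $\dist(x,S)\le2^{-j}\le2h(x)$. Thus $\mN_q(\mu,r/2)\le\#S\le\mT(h)$. It remains to note that $\mK_q(\mu,r/2)=\mN_q(\mu,r/2)+\mK_q(\mu,r)$.
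\end{proof}

\section{Proof of Main Results}

\subsection{About Theorem \ref{thm:point}}

In this subsection we fix integers $N\ge2$ and $\ell\ge1$, and put $w:=\ell\lceil\log N\rceil$. We write $a\preceq b$ if $a\le cD^cb$ for a constant $c=c(\beta,M)$. The number of multi-indices with $|\alpha|\le k$ is $k_D:=\binom{D+k}{k}\preceq1$.

\subsubsection{Sub-Neural Networks}

A map with $\preceq1$ inputs and outputs is \textit{admissible} on a set if it agrees there with a network of width $\preceq N$, depth $\preceq\ell$ and parameters in $[-1,1]$. The identity $a=\rho(a)-\rho(-a)$ carries a value through a layer. Hence compositions, parallelizations and sums of $\preceq1$ admissible maps are admissible. We use four further facts.
\begin{enumerate}
\item[(F1)] If $\phi$ is realized with depth $L'$ and parameters bounded by $B'\ge1$, then $(B')^{-L'}\phi$ is realized with the same shape and parameters in $[-1,1]$. Indeed, replace $(A_l,b_l)$ by $(A_l/B',b_l/(B')^l)$.
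\item[(F2)] Multiplication by $\lambda\ge1$ is admissible if $\log\lambda\preceq w$. Indeed, make $N$ copies of $\rho(a)$ and of $\rho(-a)$. Each further layer of all-ones matrices multiplies them by $N$, and the last layer adjusts the factor.
\item[(F3)] By (F1) and (F2), a network of width $\preceq N$ and depth $\preceq\ell$ realizes an admissible map if its parameters are bounded by some $B'\ge1$ with $\log B'\preceq\log N$.
\item[(F4)] For $\chi\in\{0,1\}$ and $|a|\le1$, we have $\chi a=\rho(a+\chi-1)-\rho(-a+\chi-1)$.
\end{enumerate}
The median of $2D+1$ numbers is admissible, since $O(D^2)$ pairwise maxima and minima sort them.

\medskip
\noindent\textbf{(i) Binary Digits:}
For $y\in[0,1)$, let $\bit_j(y):=\lfloor2^jy\rfloor\bmod2$.

\begin{lemma}\label{lem:digits}
Let $J'\ge1$ be an integer with $J'\preceq w$. Put $\delta:=2^{-J'}/(2D+1)$ and
\[
\mY:=\{y\in[0,1)\mid(y\bmod2^{-J'})<2^{-J'}-\delta\}.
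\]
For any $a_1,\dots,a_{J'}\in[-1,1]$, the map $y\mapsto\sum_ja_j\bit_j(y)$ is admissible on $\mY$.
\end{lemma}

\begin{proof}
Let $t_j$ be the $j$-fold iterate of $t_1(y)=2\min\{y,1-y\}$ on $[0,1]$, and let $\Theta:=\sum_ja_j2^{-j}t_j$. Put $\nu=\lceil\log N\rceil$. The functions $t_1,\dots,t_\nu$ are linear combinations of the units $\rho(y-i2^{-\nu})$, $0\le i<2^\nu\le2N$, with coefficients bounded by $4N$. Iterate this layer $\lceil J'/\nu\rceil\preceq\ell$ times while carrying the partial sum. By (F3), $\Theta$ is admissible on $[0,1]$.

For $y\in\mY$ and $j\le J'$, the function $t_j$ is affine on $[y,y+\delta]$ with slope $2^j(1-2\bit_j(y))$. Hence
\[
\sum_ja_j\bit_j(y)=\frac1{2\delta}\Bigl(\delta\sum_ja_j+\Theta(y)-\Theta(y+\delta)\Bigr).
\]
Since $|\delta\sum_ja_j|\le1$ and $\log(1/\delta)\preceq w$, (F2) completes the proof.
\end{proof}

\noindent\textbf{(ii) Step Functions:}
The next network serves as the memory.

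\begin{lemma}\label{lem:step}
Let $m\preceq w$ be a positive integer. If $\phi:2^{-m}\Z\cap[0,1)\to[0,1]$ changes its value $\preceq N^2\ell$ times, then $\phi$ is admissible.
\end{lemma}

\begin{proof}
On $2^{-m}\Z$, the function $H(t):=\rho(2^mt+1)-\rho(2^mt)$ is the indicator of $t\ge0$. So $\phi(z)-\phi(0)$ is a sum of $\preceq N^2\ell$ terms $aH(z-\theta)$, with $|a|\le1$ and $\theta$ in the grid. Sort the terms by $\theta$ and split them into $\preceq\ell$ blocks of $N^2$ terms, padding with $a=0$ and $\theta=1$.

Index one block lexicographically by $(i,j)\in\{1,\dots,N\}^2$, and put $\theta_{N+1,1}=1$. Then $\chi_i:=H(z-\theta_{i,1})-H(z-\theta_{i+1,1})$ is the indicator of $\theta_{i,1}\le z<\theta_{i+1,1}$. The sum over the block equals
\[
\sum_i\chi_i\sum_{i'<i}\sum_ja_{i',j}+\sum_j\Bigl(\sum_i\chi_ia_{i,j}\Bigr)H\Bigl(z-\sum_i\chi_i\theta_{i,j}\Bigr).
\]
By (F4), this is a network of width $O(N)$ and of an absolute depth $L'$, with parameters bounded by some $B'=O(2^m+N^2)$ common to all blocks. Scale every block by $(B')^{-L'}$ using (F1). Evaluate the blocks one after another, carrying $z$ and the partial sum. Finally undo the scaling once by (F2), and add $\phi(0)$.
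\end{proof}

\noindent\textbf{(iii) Execution of Programs:}
Consider a machine with state $(u,s)\in\R^D\times\R$. Its alphabet $\Sigma$ consists of the following letters, for $1\le i\le D$, $b\in\{0,1\}$ and $|\alpha|\le k$.
\begin{itemize}
\item $\mathsf{down}(i,b)$ replaces $u_i$ by $2u_i-b$ and $s$ by $2^{-\beta/D}s$.
\item $\mathsf{up}(i,b)$ is the inverse of $\mathsf{down}(i,b)$.
\item $\mathsf{out}(\pm,\alpha)$ keeps the state and emits $\pm\rho(su^\alpha-\Delta(u))$, where $\Delta(u):=\sum_i(\rho(-u_i)+\rho(u_i-1))$.
\item $\mathsf{skip}$ does nothing.
\end{itemize}
The \textit{output} of a word is the sum of the numbers emitted when its letters are executed in order. Identify the letters with $0,\dots,\#\Sigma-1$, where $\mathsf{skip}$ is $0$, and put $A:=2\#\Sigma\preceq1$. The \textit{code} of a word $\pi$ is $\code{\pi}:=\sum_t2\pi_tA^{-t}\in[0,1)$. Appending $\mathsf{skip}$ changes neither the code nor the output.

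\begin{lemma}\label{lem:exec}
Fix an initial state in $[0,1]^{D+1}$ and a positive integer $m\preceq w$. The map from the code of a word of length at most $m$ to its output is admissible.
\end{lemma}

\begin{proof}
Let $\nu:=\max\{1,\lfloor\log N/\log A\rfloor\}$. Then $A^\nu\le AN$ and $\log N/(2\log A)\le\nu\le\log N$. By padding, assume that all words have length $m$ and that $\nu$ divides $m$. We have $m/\nu\preceq\ell$.

Represent the state by $\zeta=(1,u,(su^\alpha)_{|\alpha|\le k})$. By the binomial formula, each letter acts on $\zeta$ by a matrix whose operator norm for $\|\cdot\|$ is at most $\kappa:=3^{k+1}$. Read the constant $1$ in $\Delta$ as the first coordinate of $\zeta$. Then each emitted number is a positively homogeneous function of $\zeta$, of absolute value at most $\|\zeta\|$. Multiply the initial $\zeta$ by $\eta:=\kappa^{-m}/m$. This multiplies the output by $\eta$. Afterwards all state coordinates and all sums of emitted numbers lie in $[-1,1]$, for every word of length at most $m$.

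We describe a stage of bounded depth that executes $\nu$ letters. Its inputs are the code $v$ of the unread word, the state $\zeta$ and the output so far. The numbers $n_\tau:=A^\nu\code{\tau}$, $\tau\in\Sigma^\nu$, are distinct even integers. If the unread word begins with $\tau$, then $A^\nu v-n_\tau\in[0,1)$ is the code of the rest. The function
\[
\psi(t):=\rho(t+1)-\rho(t)-\rho(t-1)+\rho(t-2)
\]
equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. So $\chi_\tau:=\psi(A^\nu v-n_\tau)$ indicates whether the unread word begins with $\tau$.

For each fixed $\tau$, the new state $T_\tau\zeta$ is linear in $\zeta$. The emitted sum $o_\tau(\zeta)$ is computed by two hidden layers of width $O(D\nu)$. We compute these for all $\tau$ in parallel. Using (F4), we form the new code $A^\nu v-\sum_\tau n_\tau\chi_\tau$ and the new state $\sum_\tau\chi_\tau T_\tau\zeta$, and add $\sum_\tau\chi_\tau o_\tau(\zeta)$ to the output. The width is $\preceq\nu(\#\Sigma)^\nu\le A^\nu\preceq N$, and the parameters are $O((A\kappa)^\nu)$. Compose $m/\nu$ stages, apply (F3), and multiply by $1/\eta$ using (F2).
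\end{proof}

\subsubsection{Approximation on a Dyadic Tree}

Fix $f\in\mH$ and $h:[0,1]^D\to[r,1]$. Put $J:=\lfloor\log(1/r)\rfloor$ and $E_j:=\{h\le2^{-j}\}$, so that $E_0=[0,1]^D$ and $E_j=\emptyset$ for $j>J$. A dyadic cube of level $j=j(Q)$ is a set $Q=a_Q+[0,2^{-j})^D\subset[0,1)^D$ with $a_Q\in2^{-j}\Z^D$. Its local coordinate is $u_Q(y):=2^j(y-a_Q)$.

For a shift $\omega\in[0,1)^D$, let $y_\omega(x):=(x+\omega)/2\in[0,1)^D$. Let $\mI_\omega$ be the set of dyadic cubes $Q$ that meet $y_\omega(E_{j(Q)})$. It contains the root $[0,1)^D$ and the parent of each of its other members, so it is a tree of depth at most $J$.

If $\omega$ is uniformly distributed and $j\ge1$, then $\omega/2$ is uniform modulo $2^{-j}$. The image of a ball of radius $2^{-j}/D$ has side $2^{-j}/D$, so it meets on average at most $(1+1/D)^D\le3$ cubes of level $j$. Hence
\begin{equation}\label{eq:treesize}
\mathbb{E}[\#\mI_\omega]\le3\mT(h).
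\end{equation}

\begin{lemma}\label{lem:expansion}
For every $\omega$ there are integers $c_{Q,\alpha}$, with $\sum_{|\alpha|\le k}|c_{Q,\alpha}|\preceq1$ for each $Q\in\mI_\omega$, such that
\[
G_\omega(y):=\sum_{Q\in\mI_\omega:\,y\in Q}2^{-j(Q)\beta}\sum_{|\alpha|\le k}c_{Q,\alpha}u_Q(y)^\alpha
\]
satisfies $|G_\omega(y_\omega(x))-f(x)|\preceq h(x)^\beta$ for all $x\in[0,1]^D$.
\end{lemma}

\begin{proof}
Let $F(y):=f(2y-\omega)$ on the convex set $\Omega:=y_\omega([0,1]^D)$. For $Q\in\mI_\omega$ choose $y_Q\in Q\cap\Omega$, and let $P_Q$ be the Taylor polynomial of $F$ of degree $k$ at $y_Q$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\partial^\alpha(F-P_Q)(y)|\le2^\beta MD^k\|y-y_Q\|^{\beta-|\alpha|}\qquad(y\in\Omega,\ |\alpha|\le k).
\end{equation}
Let $\|P\|_Q$ be the sum of the absolute coefficients of a polynomial $P$ in the variable $u_Q$. This norm is submultiplicative and dominates $\sup_Q|P|$. If $Q'$ is the parent of $Q$, then $u_{Q'}=(u_Q+b)/2$ with $b\in\{0,1\}^D$, and so $\|P\|_Q\le\|P\|_{Q'}$.

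Write $j=j(Q)$. We have $\|(y-y_Q)^\alpha\|_Q\le2^{(1-j)|\alpha|}$ and
\[
P_Q-P_{Q'}=\sum_{|\alpha|\le k}\frac{\partial^\alpha(F-P_{Q'})(y_Q)}{\alpha!}(y-y_Q)^\alpha.
\]
Since $\|y_Q-y_{Q'}\|\le2^{1-j}$, \eqref{eq:taylor} yields $\|P_Q-P_{Q'}\|_Q\preceq2^{-j\beta}$. For the root, set $P_{Q'}=\tilde P_{Q'}=0$. The same bound then holds because the derivatives of $F$ are bounded by $2^kM$.

Proceed from the root downward. Let $c_{Q,\alpha}$ be the coefficients of $2^{j\beta}(P_Q-\tilde P_{Q'})$ in $u_Q$, rounded toward zero, and put $\tilde P_Q:=\tilde P_{Q'}+2^{-j\beta}\sum_\alpha c_{Q,\alpha}u_Q^\alpha$. Then $\|P_Q-\tilde P_Q\|_Q\le k_D2^{-j\beta}$ for every $Q$. Consequently
\[
\sum_\alpha|c_{Q,\alpha}|\le2^{j\beta}\|P_Q-P_{Q'}\|_Q+2^\beta k_D\preceq1.
\]
Let $y=y_\omega(x)$, and let $Q$ be the smallest cube of $\mI_\omega$ that contains $y$. The sum telescopes to $G_\omega(y)=\tilde P_Q(y)$, so $|G_\omega(y)-f(x)|\preceq2^{-j(Q)\beta}$ by \eqref{eq:taylor}. Minimality of $Q$ implies $x\notin E_{j(Q)+1}$, that is, $2^{-j(Q)}<2h(x)$.
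\end{proof}

Let $J':=J+\lceil\beta J\rceil+1$, and take $\delta$ and $\mY$ as in Lemma \ref{lem:digits}. Let $\bar y$ be the center of the cube of level $J'$ that contains $y$. The points $y$ and $\bar y$ lie in the same cubes of $\mI_\omega$, and $u^\alpha$ is $k$-Lipschitz on $[0,1]^D$. Therefore
\begin{equation}\label{eq:center}
|G_\omega(\bar y)-G_\omega(y)|\preceq\sum_{j=0}^J2^{j-J'}\le2^{-\beta J}\le(2r)^\beta.
\end{equation}

\begin{lemma}\label{lem:tree}
If $J\le w$ and $\#\mI_\omega\preceq N^2\ell w$, then $y\mapsto G_\omega(\bar y)$ is admissible on $\mY^D$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Divide the tree.}
Interleave the digits of $y$ to form
\[
z(y):=\sum_{j=1}^{J'}\sum_{i=1}^D2^{-(j-1)D-i}\bit_j(y_i)\in2^{-DJ'}\Z\cap[0,1).
\]
A cube $Q$ of level $j\le J'$ corresponds to a half-open dyadic interval $Z_Q$ of length $2^{-jD}$, such that $y\in Q$ if and only if $z(y)\in Z_Q$. List $\mI_\omega$ as $Q_1,Q_2,\dots$ in increasing order of the left endpoints $z_t$ of $Z_{Q_t}$, with larger cubes first in a tie. Since dyadic intervals are nested or disjoint,
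\begin{equation}\label{eq:order}
t'\le t\ \text{ and }\ z_t\in Z_{Q_{t'}}\quad\Longrightarrow\quad Q_t\subset Q_{t'}.
\end{equation}
Cut the list into $\preceq N^2\ell$ consecutive groups of at most $w$ cubes. Let $\mJ_m$ consist of the $m$th group and all ancestors of its members.

Suppose the group starts at index $t_0$, contains $Q_t$, and $Q_{t'}\supset Q_t$ lies outside the group. Then $t'<t_0\le t$, so $z_{t_0}\in[z_{t'},z_t]\subset Z_{Q_{t'}}$. By \eqref{eq:order}, $Q_{t'}$ is an ancestor of $Q_{t_0}$. Hence $\#\mJ_m\le w+J\le2w$.

For $z\in[0,1)$, let $t$ be the last index with $z_t\le z$, and let $m(z)$ be the number of its group. The function $m$ is nondecreasing. If $z=z(y)$ and $y\in Q_{t'}$, then $t'\le t$ and $z_t\in[z_{t'},z]\subset Z_{Q_{t'}}$. By \eqref{eq:order}, $Q_{t'}\supset Q_t$. Thus $\mJ_{m(z(y))}$ contains every cube of $\mI_\omega$ that contains $y$.

\textbf{Step 2. Write the programs.}
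Let $\pi_m$ be the following depth-first tour of $\mJ_m$, starting at the root. On arrival at $Q$, write $|c_{Q,\alpha}|$ letters $\mathsf{out}(\operatorname{sign}c_{Q,\alpha},\alpha)$ for each $\alpha$. Then consider in turn each child of $Q$ in $\mJ_m$. If its local coordinate is $2u_Q-b$, write $\mathsf{down}(1,b_1),\dots,\mathsf{down}(D,b_D)$, then the tour from that child, and then the $D$ inverse letters. The length of $\pi_m$ is $\preceq w$.

Run $\pi_m$ from the state $(\bar y,s_0)$, where $s_0:=2^{-Jk-J'-1}$. At $Q$ the state is $(u,s)=(u_Q(\bar y),s_02^{-j(Q)\beta})$. Each $u_i$ has absolute value at most $2^J$ and distance at least $2^{-J'-1}$ from $\Z$. If $\bar y\notin Q$, then $\Delta(u)\ge2^{-J'-1}\ge|su^\alpha|$, so all numbers emitted at $Q$ are zero. If $\bar y\in Q$, then $\Delta(u)=0$ and $su^\alpha\ge0$, so they add up to $s\sum_\alpha c_{Q,\alpha}u^\alpha$. By Step 1, the output of $\pi_{m(z(y))}$ is $s_0G_\omega(\bar y)$.

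To reach the state $(\bar y,s_0)$, let $\iota(y)$ be the word of length $DJ'$ with letters $\mathsf{up}(i,\bit_j(y_i))$, for $j=J',\dots,1$ and $i=1,\dots,D$. It emits nothing, and it takes the fixed state $((\frac12,\dots,\frac12),s_02^{-\beta J'})$ to $(\bar y,s_0)$.

\textbf{Step 3. Assemble the network.}
The code of $\iota(y)$ followed by $\pi_{m(z(y))}$ is
\[
\code{\iota(y)}+A^{-DJ'}\code{\pi_{m(z(y))}}.
\]
Both $\code{\iota(y)}$ and $z(y)$ are affine in the digits of $y$, with coefficients in $[-1,1]$. They are admissible on $\mY^D$ by Lemma \ref{lem:digits}. The map $z\mapsto\code{\pi_{m(z)}}$ is admissible by Lemma \ref{lem:step}. Apply Lemma \ref{lem:exec} to the combined code, and multiply by $1/s_0$ using (F2).
\end{proof}

\subsubsection{Proof of the Pointwise Bound}

\begin{proof}[Proof of Theorem \ref{thm:point}]
First assume
\begin{equation}\label{eq:budget}
\log(1/r)\le\ell\log N,\qquad\mT(h)\le N^2\ell^2\log N.
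\end{equation}
For $m=0,\dots,2D$, let $\omega_m:=\omega+2m\delta(1,\dots,1)\bmod1$. If $\omega$ is uniform, so is each $\omega_m$. By \eqref{eq:treesize}, we can fix $\omega$ with $\sum_m\#\mI_{\omega_m}\le3(2D+1)\mT(h)$. Let $g_m(x)$ be the network of Lemma \ref{lem:tree} for $\omega_m$, evaluated at $y_{\omega_m}(x)$. By Lemma \ref{lem:expansion} and \eqref{eq:center}, $|g_m(x)-f(x)|\preceq h(x)^\beta$ whenever $y_{\omega_m}(x)\in\mY^D$.

Fix $x$ and a coordinate $i$. Modulo $2^{-J'}$, the $i$th coordinates of the points $y_{\omega_m}(x)$ are $2D+1$ equally spaced numbers with spacing $\delta$. Exactly one of them falls outside $\mY$. So the error bound holds for at least $D+1$ indices $m$, and hence for the median $g$ of $g_0,\dots,g_{2D}$. We conclude that, for some $1\le C_1\preceq1$, the network $g$ has width at most $C_1N$, depth at most $C_1\ell$, parameters in $[-1,1]$ and error at most $C_1h^\beta$ everywhere. It has at most $2C_1^3N^2\ell$ parameters.

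Now put $C_0:=128C_1^4$. Given $W$ and $L$ as in the theorem, take $\ell:=\lfloor L/C_1\rfloor$ and $N:=\lfloor\sqrt{W/(2L)}/C_1\rfloor$. Then $N\ge\sqrt{W/(8L)}/C_1\ge(W/L)^{1/4}\ge2$, and
\[
\ell\log N\ge\frac{\Lambda}{8C_1},\qquad N^2\ell\ge\frac{W}{16C_1^3}.
\]
So \eqref{eq:budget} holds. The network has depth at most $L$, at most $W$ parameters, and width at most $\sqrt{W/L}$.
\end{proof}

\subsection{About Theorem \ref{thm:main}}

Put $q:=p\beta$, $\|\cdot\|_p:=\|\cdot\|_{L^p(\mu)}$, $\mN_q(r):=\mN_q(\mu,r)$ and $\mK_q(r):=\mK_q(\mu,r)$. Positive constants $c,C,c_1,\dots$ depend only on $(\beta,M,D,p)$ unless stated otherwise.

\subsubsection{Separated Families of Smooth Functions}

\begin{lemma}\label{lem:bump}
There is $c_1>0$ such that for all $\mu$ and $r\in(0,1]$ there exist $m\ge c_1\mN_q(r)$ continuous functions $\phi_1,\dots,\phi_m\ge0$ with disjoint supports,
\[
\|\phi_i\|_p=c_1r^\beta m^{-1/p},\qquad\text{and}\qquad\sum_ia_i\phi_i\in\mH\ \text{ for all }a\in[-1,1]^m.
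\]
\end{lemma}

\begin{proof}
It suffices to bound the norms from below, since the functions can be scaled down. Write $m_0=\mN_q(r)$. If $m_0$ is below a constant, take $m=1$ and $\phi_1\equiv M$. So assume that $m_0$ is large.

Fix a smooth $\psi:\R^D\to[0,1]$ that equals $1$ on $[-1,1]^D$ and is supported in $(-2,2)^D$. The \textit{bump} of a ball $\ball(y,s)$ with $s\le1$ is $cs^\beta\psi((\cdot-y)/s)$. Call a family of balls \textit{separated} if the balls with doubled radii are disjoint. The H\"older norm of a bump is $O(c)$ uniformly in $s$, and any two points meet at most two supports in a separated family. So for small $c$, every combination of the bumps of a separated family with coefficients in $[-1,1]$ lies in $\mH$.

If $p=\infty$, a maximal subset of $\supp(\mu)$ with mutual distances above $r$ has at least $m_0$ points. The bumps of the balls of radius $r/4$ around them prove the claim.

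Let $p<\infty$. Call $s^q\mu(\ball(y,s))$ the \textit{weight} of $\ball(y,s)$. Its bump $\phi$ has $\|\phi\|_p^p$ at least $c^p$ times the weight. Put $t:=r^q/m_0$. It suffices to find a separated family containing $m\ge c'm_0$ disjoint groups, each of total weight at least $t$. The sum $\phi_i$ of the bumps in a group then satisfies $\|\phi_i\|_p^p\ge c^pt\ge c^pc'r^q/m$.

For $x\in[0,1]^D$, define
\[
\gamma(x):=\min\{s>0\mid s^q\mu(\ball(x,s))\ge t\}.
\]
The minimum exists by right continuity, and $t^{1/q}\le\gamma\le1$. The function $\gamma$ is $1$-Lipschitz, because $\ball(x,s)\subset\ball(x',s+\|x-x'\|)$.

Choose points successively. Call $x$ available if $\ball(x,2\gamma(x))$ is disjoint from the corresponding balls of the points chosen so far. At each step choose an available point whose $\gamma$ is at most twice the infimum over available points. The process stops at a finite set $S$. Every $x$ is made unavailable by some $y\in S$ with $\gamma(y)\le2\gamma(x)$, so $\dist(x,S)\le6\gamma(x)$. If $\#S\ge m_0$, we use each ball $\ball(y,\gamma(y))$, $y\in S$, as one group.

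Otherwise the definition of $m_0$ gives $6^q\int\gamma^q\,d\mu>r^q=m_0t$. Take a maximal set $U\subset[0,1]^D$ for which the balls $\ball(y,\gamma(y)/40)$, $y\in U$, are disjoint. By maximality and the Lipschitz property, the balls $\ball_y:=\ball(y,\gamma(y)/10)$ cover $[0,1]^D$, and $\gamma\le\frac{11}{10}\gamma(y)$ on $\ball_y$. Each $\ball_y$ has weight below $t$ by the definition of $\gamma(y)$. Their total weight is at least $11^{-q}\int\gamma^q\,d\mu\ge66^{-q}m_0t$.

If the doubles of $\ball_y$ and $\ball_{y'}$ meet, then $2/3\le\gamma(y')/\gamma(y)\le3/2$. By comparing volumes, each double meets a number of others that is bounded in terms of $D$. Greedy coloring therefore splits these balls into a bounded number of separated families. One family has total weight at least $c''m_0t$. Since each weight is below $t$, it contains $\lfloor c''m_0/2\rfloor$ disjoint groups with total weights in $[t,2t)$. For large $m_0$ this number is at least $c''m_0/4$.
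\end{proof}

By Hoeffding's inequality,
\begin{equation}\label{eq:hamming}
\text{a Hamming ball of radius $m/4$ in $\{-1,1\}^m$ has at most $2^me^{-m/8}$ points.}
\end{equation}

\begin{lemma}\label{lem:packing}
For all $\mu$ and $r\in(0,1]$, the ball $\mH$ contains at least $2^{c\mK_q(r)}$ functions whose mutual distances in $L^p(\mu)$ are at least $c_1r^\beta/8$.
\end{lemma}

\begin{proof}
By \eqref{eq:hamming}, there are at least $e^{m/8}$ sign vectors with mutual Hamming distances at least $m/4$. So for each $s\in(0,1]$, Lemma \ref{lem:bump} gives a set $\mP(s)\subset\mH$ with $\log\#\mP(s)\ge c\mN_q(s)$. Its elements have norm $c_1s^\beta$ and mutual distances at least $2\cdot4^{-1/p}c_1s^\beta\ge c_1s^\beta/2$.

Fix an integer $a$ with $2^{a\beta}\ge20$. Let $r_i:=2^{ai}r$ for those $i\ge0$ with $r_i\le1$. Consider all sums $\sum_i2^{-i-1}g_i$ with $g_i\in\mP(r_i)$. They lie in $\mH$, which is convex and contains $0$. The $i$th term has norm $\lambda_i:=2^{-i-1}c_1r_i^\beta$, and $\lambda_{i+1}\ge10\lambda_i$. If $i$ is the largest index at which two choices differ, the distance between the sums is at least
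\[
\frac{\lambda_i}2-2\sum_{i'<i}\lambda_{i'}\ge\Bigl(\frac12-\frac29\Bigr)\lambda_i\ge\frac{\lambda_0}4=\frac{c_1r^\beta}8.
\]
The logarithm of the number of sums is at least $c\sum_i\mN_q(r_i)\ge c\mK_q(r)/a$, because $\mN_q$ is nonincreasing.
\end{proof}

\subsubsection{Complexity of the Network Class}

A hidden unit whose incoming parameters all vanish can be deleted or added without changing the realization. So we may assume that every hidden layer of a network in $\mF(W,L,B)$ has exactly $W$ units. A \textit{pattern} is a choice of a depth at most $L$ and of at most $W$ positions that may be nonzero. For $W\ge2L$ there are at most $2^{CW\log W}$ patterns. The following bound is of a standard type; compare \citet{ou}.

\begin{lemma}\label{lem:entropy}
Let $W\ge2L$, $1\le B<\infty$ and $\eta\in(0,1]$. In the uniform norm, $\mF(W,L,B)$ has an $\eta$-net $\mG$ with
\[
\log\#\mG\le CW\bigl(\Lambda+L\log B+\log(1/\eta)\bigr).
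\]
\end{lemma}

\begin{proof}
Fix a pattern with $W_l$ positions in layer $l$, and let $\Pi_l:=\prod_{i\le l}(1+BW_i)$. The values in layer $l$ are bounded by $\Pi_l$. If all parameters change by at most $\tau$ within $[-B,B]$, the change $e_l$ in layer $l$ satisfies $e_l\le BW_le_{l-1}+\tau W_l\Pi_{l-1}$. By induction $e_l\le l\tau\Pi_l$. The inequality of arithmetic and geometric means gives $\Pi_l\le(1+BW/L)^L\le(2B)^L2^\Lambda$. Hence a parameter grid of mesh $\eta/(L(2B)^L2^\Lambda)$ yields an $\eta$-net for the pattern. Count the grid points, take the union over patterns, and use \eqref{eq:Lambda}.
\end{proof}

\subsubsection{Proof of the Size Bounds and Rates}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Apply Lemma \ref{lem:mesh} with $r=\eps^{1/\beta}$ and $\theta=C_0^{-1/\beta}$. The resulting $h$ has $\log(1/\min h)\le C\log(1/\eps)$ and $\mT(h)\le C\mK$. So Theorem \ref{thm:point} applies when the constant in (i) is large enough. It gives $\|g-f\|_p\le C_0\|h\|_{L^q(\mu)}^\beta\le\eps$.

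(ii) Fix an integer $a\ge0$ with $c_12^{a\beta}>48$, and put $r:=2^a\eps^{1/\beta}$. If $r>1$, then $\mK\le C$ and there is nothing to prove. Otherwise the functions of Lemma \ref{lem:packing} are more than $6\eps$ apart. Each lies within $3\eps$ of an element of an $\eps$-net $\mG$ of $\mF(W,L,B)$, so $\log\#\mG\ge c\mK_q(r)$. The last claim of Lemma \ref{lem:mesh}, applied $a$ times, gives $\mK\le C\mK_q(r)$. Lemma \ref{lem:entropy} completes the proof.

(iii) Put $r:=(16\eps/c_1)^{1/\beta}$. If $r>1$, then $\mN_q(r)=1$ and the claim is trivial. Otherwise take $\phi_1,\dots,\phi_m$ from Lemma \ref{lem:bump}. For $a\in\{-1,1\}^m$, let $f_a:=\sum_ia_i\phi_i$, and choose $g_a\in\mF(W,L,\infty)$ with $\|g_a-f_a\|_p\le2\eps=c_1r^\beta/8$.

For $p<\infty$, draw a point $Z_i$ from the probability measure proportional to $\phi_i^p\,d\mu$. Call $i$ an error for $a$ if $\operatorname{sign}g_a(Z_i)\ne a_i$, where $\operatorname{sign}0=-1$. An error implies $|g_a-f_a|(Z_i)\ge\phi_i(Z_i)$. As the supports are disjoint, the expected fraction of errors is at most $\|g_a-f_a\|_p^p/(c_1r^\beta)^p\le1/8$. By averaging over $a$ and Markov's inequality, we can fix $Z_1,\dots,Z_m$ so that at least half of all $a$ have at most $m/4$ errors. For $p=\infty$, let $Z_i$ maximize $\phi_i$ on $\supp(\mu)$; then there are no errors. In both cases, \eqref{eq:hamming} shows that $\mF(W,L,\infty)$ produces at least $e^{m/8}/2$ sign vectors on these points.

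The signs of a fixed ReLU architecture with $O(W)$ parameters and depth at most $L$ have VC dimension $O(W^2)$ \citep{goldberg} and $O(WL\log W)$ \citep{bhlm}. So each pattern has VC dimension at most $V:=\lceil C\min\{W^2,WL\log W\}\rceil$. If $m\ge V$, Sauer's lemma gives
\[
e^{m/8}/2\le2^{CW\log W}(em/V)^V.
\]
Since $W\log W\le CV$, we obtain $m\le CV$ in either case. Together with $m\ge c_1\mN_q(r)$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Constants may now depend on $d$.

(a) Note that $c_\mu\ge1$. Let $r:=(C_2c_\mu/(W\Lambda))^{1/d}$, with $C_2\ge1$ to be chosen. If $r^\beta>1/2$, the zero network has error at most $M\le2Mr^\beta$. Otherwise \eqref{eq:Lambda} gives $\log(1/r)\le4\Lambda/(d\sqrt L)$. By this bound and \eqref{eq:geom}, Theorem \ref{thm:main}(i) applies with $\eps=r^\beta$ once $C_2$, $L$ and $W/L$ are large enough.

For $p=\infty$, apply Theorem \ref{thm:point} directly, with $h=r$ on $\supp(\mu)$ and $h=1$ elsewhere. Then $\mT(h)\le2c_\mu D^dr^{-d}/(1-2^{-d})$. It suffices to take $C_2=2C_0D^d/(1-2^{-d})$, $L\ge\max\{C_0,(4C_0/d)^2\}$ and $W\ge C_0L$. The error is at most $C_0r^\beta$, and all constants are polynomial in $D$.

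(b) Suppose $\mE_p(W,L,(W/L)^a)\le\eps:=(\lambda W\Lambda)^{-\beta/d}$, with $\lambda$ so large that $\eps\le1/2$. Theorem \ref{thm:main}(ii), the bound $\mK_q\ge\mN_q$ and \eqref{eq:Lambda} give
\[
W\bigl((1+a)\Lambda+(\beta/d)(\log\lambda+4\Lambda)\bigr)\ge c(\mu)\lambda W\Lambda
\]
with $c(\mu)>0$. Since $\Lambda\ge1$, this fails for a large $\lambda$ that does not depend on $W$ and $L$.

(c) For $d>\dim_q\mu$, part (a) with $W=\lceil C\rceil L$ gives error $O(W^{-2\beta/d})$. This proves the upper bound. Conversely, a network with $W$ nonzero parameters and depth above $W$ has a zero matrix, so it realizes a constant. Thus $\mF(W,L,\infty)\subset\mF(2W,W,\infty)$ for every $L$. Theorem \ref{thm:main}(iii) now gives $4W^*(\eps)^2\ge\mN_q(C\eps^{1/\beta})/C$, which proves the lower bound.
\end{proof}

\subsection{Proof of the Generalization Bound}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
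Constants may depend on $(\beta,M,D,d,c_\mu,\sigma,a)$. Let $f^*$ be the approximant of $f_0$ from Corollary \ref{cor:rate}(a). Then $\|f^*-f_0\|_{L^2(\mu)}^2\le Cn_*^{-2\beta/d}=Cn_*/n$. The function $f^*$ is either zero or given by Theorem \ref{thm:point}, so $|f^*-f_0|\le\max\{M,C_0\}$ everywhere.

Let $\mG$ be the $(1/n)$-net of $\mF(W,L,1)$ from Lemma \ref{lem:entropy}. Since $n_*\le W\Lambda$, \eqref{eq:Lambda} gives $\log n\le C\Lambda$, and hence $\log\#\mG\le Cn_*$. Put $t:=n_*+1$ and $\tau^2:=(t+\ln\#\mG)/n$, so that $1/n\le\tau^2\le Cn_*/n$.

Write $\|\cdot\|_n$ and $(\cdot,\cdot)_n$ for the empirical norm and inner product, and $\bar g$ for $g$ clipped to $[-M,M]$. Each of the following events has probability at least $1-e^{-t}$:
\begin{enumerate}
\item $(\xi,g-f^*)_n\le\sqrt2\sigma\tau\|g-f^*\|_n$ for all $g\in\mG$;
\item $\|\xi\|_n\le\sigma(1+\sqrt2\tau)$;
\item $\|f^*-f_0\|_n^2\le2\|f^*-f_0\|_{L^2(\mu)}^2+C\tau^2$;
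\item $\|\bar g-f_0\|_{L^2(\mu)}^2\le2\|\bar g-f_0\|_n^2+C\tau^2$ for all $g\in\mG$.
\end{enumerate}
The first follows from the Gaussian tail bound given the $X_i$ and a union bound. The second is Gaussian concentration. The last two follow from Bernstein's inequality for bounded nonnegative variables, with a union bound for the fourth. All four hold with probability at least $1-4e^{-t}\ge1-2e^{-n_*}$.

On this event, take $g\in\mG$ within $1/n$ of $\tilde f$. The least squares property gives
\begin{align*}
\|\tilde f-f_0\|_n^2&\le\|f^*-f_0\|_n^2+2(\xi,g-f^*)_n+2\|\xi\|_n/n\\
&\le\|f^*-f_0\|_n^2+2\sqrt2\sigma\tau\bigl(\|\tilde f-f_0\|_n+\|f^*-f_0\|_n\bigr)+C\tau^2.
\end{align*}
Hence $\|\tilde f-f_0\|_n^2\le C(\|f^*-f_0\|_n^2+\tau^2)\le Cn_*/n$. Since $|f_0|\le M$, clipping gives $\|\hat f-f_0\|_n\le\|\tilde f-f_0\|_n$. Also $|\hat f-\bar g|\le1/n$ everywhere. The fourth event then yields $\|\hat f-f_0\|_{L^2(\mu)}^2\le Cn_*/n=Cn^{-2\beta/(2\beta+d)}$.
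\end{proof}

\end{document}
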